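# Algorithms for Fault-Tolerant Center and Supplier Problems with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust $k$-supplier problem asks for $k$ sites that serve $p$ of the clients within the smallest possible distance. Charikar, Khuller, Mount and Narasimhan gave a 3-approximation, which is optimal unless P = NP. We extend their theorem to the case where client $v$ needs $\ell_v$ distinct open sites nearby, and these requirements vary from client to client. For every fixed bound on the requirements, we obtain the same optimal factor 3 in polynomial time. For unbounded requirements we obtain factor 7, or factor 3 if one of $k$ and $p$ may be relaxed by a fixed fraction $\epsilon>0$. The best earlier factor known to us grows linearly with the number of distinct requirements. All our algorithms are deterministic and work in arbitrary metrics.

## 1 Introduction

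In the $k$-supplier problem we are given a set $V$ of clients and a set $F$ of sites in a metric space with distance $d$. We must open $k$ sites so that every client is close to one of them. The $k$-center problem is the case $F=V$, and $k$-center with forbidden centers is the case $F\subseteq V$.

Charikar, Khuller, Mount and Narasimhan [5] introduced the *robust* versions, where only $p$ clients need service and the rest are *outliers*. Their Theorem 3.1 gives a greedy 3-approximation for all three problems. Unless P = NP, this factor is optimal for suppliers [7] and for forbidden centers [5]. When $F=V$ it was later lowered to 2 [3, 6], which is also optimal [8].

These guarantees give a client only one nearby site, and they are lost if that site fails. The usual remedy is to ask for several nearby sites [11]. Clients need not want the same protection: a hospital may need three power sources where a household needs one. This leads to the following problem.

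**Robust fault-tolerant $k$-supplier:** Each client $v$ has a *requirement* $\ell_v\in\{1,\dots,k\}$. Open a set of at most $k$ sites so as to minimize the radius within which at least $p$ clients $v$ have $\ell_v$ distinct open sites.

We assume $k\le|F|$ and $1\le p\le |V|$. We write $n=|V|+|F|$, $\Lambda=\max_v\ell_v$, and $OPT$ for the optimal radius. The case $\Lambda=1$ contains all three problems of [5, Theorem 3.1].

Two difficulties appear when $\Lambda>1$. A site may be useless without other sites: maximizing the number of clients served at a given radius contains the densest $k$-subgraph problem. Also, distant groups of clients with different requirements behave like knapsack items, so a greedy choice can waste part of the budget.

Inamdar and Varadarajan [9] introduced the problem and obtained factor 11 for equal requirements. The closest earlier work is by Chakrabarty, Cote and Sarkar [2], who obtained factor $\min\{4t-1,\,2^t+1\}$ when the requirements take $t$ distinct values. This is 3 for $t=1$, 5 for $t=2$, 9 for $t=3$, and unbounded in general. As far as we know, it is the best previous bound.

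**1.1 Results for Bounded Requirements.** We show that the guarantee of [5] holds unchanged for every fixed $\Lambda$.

**Optimal factor:** There is a 3-approximation algorithm with running time $n^{2^{O(\Lambda)}}$. It opens at most $k$ sites and serves at least $p$ clients (Theorem 3.1).

The factor is optimal unless P = NP, since it is optimal for $\Lambda=1$. It improves on [2] already for requirements in $\{1,2\}$.

**1.2 Results for Arbitrary Requirements.** The following running times are polynomial with no bound on $\Lambda$.

**Factor 3 with a small violation:** We can serve $p$ clients within $3\,OPT$ using at most $k+\Lambda-1$ sites (Theorem 4.1). For fixed $\epsilon>0$, the same radius suffices to serve $p$ clients with $(1+\epsilon)k$ sites, or $(1-\epsilon)p$ clients with $k$ sites (Theorem 4.2).

**A constant factor with no violation:** There is a 7-approximation algorithm (Theorem 5.1). This removes the dependence on $t$ in [2].

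We do not obtain factor 3 in polynomial time when $\Lambda$ is unbounded and no violation is allowed.

**1.3 Methods.** Section 3 generalizes the greedy algorithm of [5] from single sites to small batches, with König's theorem in place of the charging argument. Section 4 rounds a flow by slicing it into unit intervals, as Shmoys and Tardos do [13]. It then follows the round-or-cut idea used in [2, 4], with the perceptron argument [12] in place of the ellipsoid method. Section 5 borrows from work on colorful clustering [1, 10] the idea of guessing a few centers to create slack and treating dense regions by dynamic programming.

## 2 Witnesses and Batches

The optimal radius is a distance between a client and a site. We try every such distance $r$, check the output, and keep the best valid solution. Fix $r$ from now on. Let $B(v)$ be the set of sites within distance $r$ of $v$. Call an instance *feasible* if it has a solution of radius $r$.

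Let $X$ denote the set of sites opened so far. The other sites are *closed*. In Sections 2–4, the *residual requirement* of $v$ is
$$\rho_v=\max\bigl\{0,\ \ell_v-|\{f\in X: d(v,f)\le 3r\}|\bigr\}.$$
A client is *served* if $\rho_v=0$, and $S$ denotes the set of served clients. The *residual instance* consists of the closed sites and the unserved clients, with requirements $\rho_v$. Any set that serves a client in the residual instance serves it, together with $X$, in the original instance.

A *witness* is a pair $(J,O)$, where $J$ is a set of unserved clients, $O$ is a set of closed sites, and
$$|B(v)\cap O|\ge\rho_v\qquad\text{for all } v\in J.$$
When $X=\emptyset$, a feasible instance has a witness with $|J|=p$ and $|O|\le k$. Witnesses appear only in the analysis. We always remove a client from $J$ when it becomes served.

**Lemma 2.1.** *Let $(J,O)$ be a witness. Suppose we open a set $\Phi$ of closed sites and delete from $O$ a set $O'$ with $\Phi\cap O\subseteq O'\subseteq O$. If there is an injection $\pi:O'\to\Phi$ with $d(f,\pi(f))\le 2r$ for all $f\in O'$, then the result is a witness.*

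*Proof.* The remaining sites of $O$ are closed. If $f\in B(v)\cap O'$, then $d(v,\pi(f))\le3r$. So $\rho_v$ either becomes zero or falls by at least $|B(v)\cap O'|$. ∎

In particular, we may always open $\Phi$ and delete $\Phi\cap O$. This is our update unless we specify another.

A *batch* is a nonempty set $\Phi$ of at most $\Lambda$ closed sites that lies in $B(s)$ for some client $s$, served or not. Let $U$ be a set of unserved clients, called *active*. For $\Psi\subseteq\Phi$, put
$$\Gamma_\Phi(\Psi)=\{v\in U:\ \rho_v\le|\Phi|,\ B(v)\cap\Psi\neq\emptyset\}.$$
A batch has diameter at most $2r$. Hence every client of $\Gamma_\Phi(\Phi)$ is served once all of $\Phi$ is open. The *strength* of $\Phi$ is
$$\min_{\emptyset\ne\Psi\subseteq\Phi}\frac{|\Gamma_\Phi(\Psi)|}{|\Psi|}.$$

**Lemma 2.2.** *Let $\lambda\ge0$, and suppose every batch has strength at most $\lambda$. Then every witness with $J\subseteq U$ satisfies $|J|\le\lambda|O|$.*

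*Proof.* We use induction on $|O|$. The claim is clear if $J$ is empty. Otherwise choose $s\in J$ with the largest $\rho_s$, and a batch $\Phi\subseteq B(s)\cap O$ of size $\rho_s$. Some nonempty $\Psi\subseteq\Phi$ has $|\Gamma_\Phi(\Psi)|\le\lambda|\Psi|$.

By the choice of $s$, every $v\in J$ with $B(v)\cap\Psi\ne\emptyset$ lies in $\Gamma_\Phi(\Psi)$. So $(J\setminus\Gamma_\Phi(\Psi),\,O\setminus\Psi)$ is a witness, and the induction hypothesis finishes the proof. ∎

## 3 Robust Clustering for Bounded Requirements

We give a procedure that lowers the largest requirement by one. It repeatedly opens a strongest batch. For $\Lambda=1$ this is the greedy rule of [5]. To avoid wasting budget, the procedure may leave a bounded number of batches unfinished.

Let $N=\operatorname{lcm}(1,\dots,\Lambda)$ and $C=(2\Lambda+1)N$. The procedure keeps a set $D$ of clients that have been set aside. The active clients are the unserved clients outside $D$.

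- Start with $X=D=\emptyset$.
- Repeat the following at most $n+N$ times. Select a strongest batch $\Phi$, breaking ties by a fixed rule, and do one of two things.
  - *Accept it.* Open $\Phi$.
  - *Postpone it* (allowed at most $N-1$ times). Choose subsets $\Phi',\Psi\subseteq\Phi$ and a set $Q$ of at most $\Lambda$ sites. Add to $D$ the set
  $$Z=\{v\in\Gamma_\Phi(\Psi): |B(v)\cap Q|<\rho_v\},\tag{3.1}$$
  and then open $\Phi'$.
- Open at most $(N+C)\Lambda$ further sites and output $X$.

We try all the choices, including the number of repetitions. This takes time $n^{O(N\Lambda^2)}$, which is $n^{2^{O(\Lambda)}}$ because $N=2^{O(\Lambda)}$.

The first lemma says that part of a strongest batch replaces sites of the witness, and the rest is paid for by clients outside the witness.

**Lemma 3.1.** *Let $\Phi$ be a strongest batch, of strength $\lambda$, and let $(J,O)$ be a witness with $J\subseteq U$. There are sets $\Phi'\subseteq\Phi$ and $O'\subseteq O$, and a set $Z$ of the form (3.1), such that:*

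1. *$|\Phi'|=|O'|$, and opening $\Phi'$ while deleting $O'$ gives a witness;*
2. *$Z\cap J=\emptyset$ and $|Z|\ge\lambda\,|\Phi\setminus\Phi'|$.*

*Proof.* Form a bipartite graph with left side $\Phi$ and right side $O$, joining sites at distance at most $2r$. A site of $\Phi\cap O$ has a copy on each side. Among the maximum matchings, choose one with the most edges that join two copies of the same site. Let $\Phi'$ and $O'$ be its endpoints on the two sides.

If a site of $\Phi'\cap O$ had its right copy unmatched, we could rematch its left copy to it, contrary to our choice. Thus $\Phi'\cap O\subseteq O'$, and Lemma 2.1 gives the first claim.

By König's theorem there is a vertex cover consisting of $\Phi_1\subseteq\Phi$ and $Q\subseteq O$ with $|\Phi_1|+|Q|=|\Phi'|$. Put $\Psi=\Phi\setminus\Phi_1$ and define $Z$ by (3.1).

Consider $v\in J\cap\Gamma_\Phi(\Psi)$. Every site of $B(v)\cap O$ is adjacent to a site of $\Psi$, so it lies in $Q$. Hence $|B(v)\cap Q|\ge\rho_v$ and $v\notin Z$. This shows $Z\cap J=\emptyset$.

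Finally, $(\Gamma_\Phi(\Psi)\setminus Z,\,Q)$ is a witness. By Lemma 2.2,
$$|Z|\ \ge\ |\Gamma_\Phi(\Psi)|-\lambda|Q|\ \ge\ \lambda(|\Psi|-|Q|)\ =\ \lambda\,|\Phi\setminus\Phi'|.\qquad∎$$

We call $\delta=|\Phi\setminus\Phi'|$ the *deficit* of the batch.

**Lemma 3.2.** *If the instance is feasible, then some output $X$ has a witness $(J,O)$ with*
$$|X|+|O|\le k,\qquad |S|+|J|\ge p,\qquad \rho_v\le\Lambda-1\ \text{ for all }v\in J.$$

*Proof.* We guide the procedure using a witness with $J\subseteq U$. Initially $|J|=p$ and $|O|\le k$.

Let $\mu$ be the least strength of a batch selected so far, with $\mu=n$ before the first selection. Let $\delta_i$ and $Z_i$ belong to the $i$th postponed batch. The sets $Z_i$ are disjoint and their union is $D$. Let $R\subseteq\mathbb Z_N$ be the set of residues of subset sums of the $\delta_i$, so that initially $R=\{0\}$.

We maintain an integer $e$, initially zero, such that
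$$|X|+|O|\le k+e,\qquad |S\setminus D|+|J|\ge p+\mu e,\tag{3.2}$$
$$0\le e<2N,\qquad -e\in R,\qquad |Z_i|\ge\mu\delta_i\ \text{ for all } i.\tag{3.3}$$
These conditions remain true when $\mu$ decreases.

Let $\alpha$ be the largest number of disjoint batches of size exactly $\Lambda$ inside $O$. Deleting one site from $O$ lowers $\alpha$ by at most one.

*Trimming.* Suppose that at least one batch has been selected and $\alpha\ge\Lambda N$. We claim that we can delete exactly $N$ sites from $O$ and at most $\mu N$ clients from $J$, and still have a witness.

Take $\Lambda N$ disjoint batches of size $\Lambda$ in $O$. Each was also a batch at the selection where the strength $\mu$ occurred, and had strength at most $\mu$ then. Every client now in $J$ was active then, with residual requirement at most $\Lambda$. So each of these batches has a nonempty subset $\Psi$ that meets $B(v)$ for at most $\mu|\Psi|$ clients $v\in J$.

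At least $N$ of these subsets have the same size $j\le\Lambda$. Since $j$ divides $N$, we can delete $N/j$ of them, together with the clients $v$ whose set $B(v)$ they meet. This proves the claim. We call this operation a *trim*.

*The main loop.* While $\alpha\ge C$, proceed as follows.

If $e\ge N$, trim and subtract $N$ from $e$. This preserves (3.2) and (3.3). The procedure itself does nothing here.

If $e<N$, let the procedure select its next batch $\Phi$. Update $\mu$ and apply Lemma 3.1. Open $\Phi'$ and delete $O'$, which leaves $|X|+|O|$ unchanged. There are two cases.

- If $-(e+\delta)\in R$, accept the batch by opening the rest of $\Phi$, and add $\delta$ to $e$. The sum $|X|+|O|$ grows by at most $\delta$. The set $Z$ has at least $\mu\delta$ clients. They were outside $S\cup D\cup J$ when $\Phi$ was selected, and they are now served. Since $\delta\le\Lambda\le N$, both (3.2) and (3.3) hold.
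- Otherwise postpone the batch, with the sets given by Lemma 3.1. Since $Z$ was disjoint from $S\cup J$, both (3.2) and (3.3) hold, and $J$ remains active. The set $R$ becomes $R\cup(R+\delta)$.

Each postponement enlarges $R$. Indeed, if $R+\delta\subseteq R$, then $R+\delta=R$ by finiteness. This gives $-e-\delta\in R-\delta=R$, contrary to the case assumption. So there are at most $N-1$ postponements. Each acceptance opens a site and each trim shrinks $O$. Hence the loop ends, after at most $n+N$ selections.

*Restoring the budget.* Since $-e\in R$, some collection of postponed batches has total deficit $\Delta$ with $e+\Delta=qN$ for an integer $q\ge0$. As $e<2N$ and $\Delta\le N\Lambda$, we have $q\le\Lambda+1$.

If the loop never ran, then $q=0$. Otherwise its last iteration deleted at most $N$ sites from $O$, so $\alpha\ge C-N=2\Lambda N$. After up to $\Lambda$ trims we still have $\alpha\ge\Lambda N$. In either case we can trim $q$ times, which gives
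$$|X|+|O|\le k-\Delta,\qquad |S\setminus D|+|J|\ge p-\mu\Delta .$$
Now finish opening the batches in the chosen collection. This opens at most $\Delta$ sites. It ensures that their sets $Z_i\subseteq D$ are served, and these contain at least $\mu\Delta$ clients. Thus $|X|+|O|\le k$ and $|S|+|J|\ge p$.

*Lowering the requirements.* We still have $\alpha<C$. Open a maximum family of disjoint batches of size $\Lambda$ in $O$, moving their sites from $O$ to $X$. Both inequalities are preserved. No batch of size $\Lambda$ remains in $O$, so every $v\in J$ has $\rho_v\le|B(v)\cap O|\le\Lambda-1$.

After the loop we opened at most $(N+C)\Lambda$ sites. Hence $X$ is one of the outputs. ∎

**Theorem 3.1.** *In any metric, the robust fault-tolerant $k$-supplier problem with requirements at most $\Lambda$ has a deterministic 3-approximation algorithm with running time $n^{2^{O(\Lambda)}}$. The same holds for the $k$-center version, with or without forbidden centers.*

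*Proof.* For each output $X$ with $|X|\le k$, form the residual instance and keep only the clients with $\rho_v\le\Lambda-1$. Give it budget $k-|X|$ and target $p-|S|$, and recurse with the bound $\Lambda-1$. By Lemma 3.2, a feasible instance produces at least one feasible instance.

When the bound reaches zero there are no clients left. A feasible instance then has target at most zero, and the empty set solves it. The union of the sets opened along a feasible branch has at most $k$ sites and serves at least $p$ clients within $3r$. The recursion has depth $\Lambda$, which gives the stated time. ∎

## 4 Bicriteria Algorithms for Arbitrary Requirements

For large $\Lambda$ we cannot enumerate batches, so we replace them by flows. In this section all unserved clients are active. For a vector $y$ indexed by clients, we write $y(A)=\sum_{v\in A}y_v$.

**4.1 Fractional batches.** For a client $s$ and an integer $1\le L\le\Lambda$, let $M(s,L)$ be the set of clients $v$ with $1\le\rho_v\le L$ for which $B(v)\cap B(s)$ contains a closed site.

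Let $\lambda>0$. A *$\lambda$-flow* for $(s,L)$ assigns a number $z_{vf}\ge0$ to each $v\in M(s,L)$ and each closed $f\in B(v)\cap B(s)$, so that
$$\sum_f z_{vf}\le\frac1\lambda\ \ \text{for all } v,\qquad \sum_v z_{vf}\le1\ \ \text{for all } f,\qquad \sum_{v,f}z_{vf}=L .$$
The existence of such a flow implies $|M(s,L)|\ge\lambda L$.

Every finite cut in the underlying network has capacity $i/\lambda+j$ for integers $0\le i,j\le n$. By the max-flow min-cut theorem, the largest $\lambda$ for which any pair $(s,L)$ has a flow is therefore a fraction with numerator at most $n$ and denominator at most $\Lambda$. We can find it by polynomially many maximum flow computations. We call it the current *rate*.

By the fractional form of Hall's theorem, a batch $\Phi\subseteq B(s)$ of strength $\lambda'>0$ gives a $\lambda'$-flow for $(s,|\Phi|)$. So Lemma 2.2 has the following consequence. If there is a witness with $J\neq\emptyset$, then the rate $\lambda$ exists and
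$$|J|\le\lambda|O|.\tag{4.4}$$

**Lemma 4.1.** *Let $(s,L)$ have a $\lambda$-flow, with $L$ as small as possible for this $\lambda$. Given $y\in\mathbb Q_{\ge0}^V$, we can find in polynomial time clients $v_1,\dots,v_L\in M(s,L)$, not necessarily distinct, and distinct closed sites $f_1,\dots,f_L$, such that*
$$f_j\in B(v_j)\cap B(s),\qquad \rho_{v_j}\ge j,\qquad \lambda\sum_{j=1}^L y_{v_j}\le y(M(s,L)).$$

*Proof.* For $1\le j<L$, the clients with $\rho_v\le j$ carry less than $j$ units of flow. Otherwise their flow, scaled down, would be a $\lambda$-flow for $(s,j)$.

Lay out the pairs $(v,f)$ along $[0,L]$ as consecutive intervals of lengths $z_{vf}$, in nondecreasing order of $\rho_v$. By the previous paragraph, a pair that overlaps $[j-1,j]$ in positive length has $\rho_v\ge j$. For each such overlap, create an edge of cost $y_v$ between the index $j$ and the site $f$.

The overlap lengths form a fractional matching in this bipartite multigraph. It covers each index exactly once and each site at most once. Its cost is $\sum z_{vf}y_v\le y(M(s,L))/\lambda$. A minimum-cost integral matching that covers all the indices costs no more, and it gives the required clients and sites. ∎

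We say that $v_j$ *picks* $f_j$.

**4.2 The algorithm.** A *run* with a vector $y\ge0$ is the following.

- Start with $X=\emptyset$.
- While $|X|<k$ and $|S|<p$, perform a round:
  - Compute the rate $\lambda$ and a pair $(s,L)$ that has a $\lambda$-flow, with $L$ smallest.
  - Open the sites given by Lemma 4.1. This serves all of $M(s,L)$.

A run opens at most $k+\Lambda-1$ sites. It *succeeds* if it serves at least $p$ clients. We abandon the radius $r$ if the rate is ever undefined.

Fix a solution of radius $r$. Let $I$ be a set of $p$ clients that it serves, and let $W=V\setminus I$. We show that a failed run gives information about $W$.

**Lemma 4.2.** *On a feasible instance the rate is defined in every round. From a failed run we can compute, without knowing $W$, a vector $g$ with*
$$g\cdot y\le0,\qquad g(W)\ge1,\qquad \|g\|_2\le2n .$$

*Proof.* We maintain a witness with $J=I\setminus S$, opening the sites of a round in the order $f_1,\dots,f_L$. Since $\rho_{v_j}\ge j$ at the start of the round, $v_j$ is still unserved when its turn comes.

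If $f_j\in O$, delete $f_j$ from $O$. If $f_j\notin O$ and $v_j\in I$, delete a site of the nonempty set $B(v_j)\cap O$. That site is within $2r$ of $f_j$, so Lemma 2.1 applies. Thus every pick by a client of $I$ shrinks $O$. While $|S|<p$ the set $J$ is nonempty, so the rate is defined.

Suppose the run fails. Take a round of least rate $\mu$. Let $S_0$ be the set served before that round, and let $a_v$ be the number of picks made by $v$ before it. Define
$$g=\mu a-\mathbf 1_{S_0}.$$
The sets $M(s,L)$ of the earlier rounds are disjoint subsets of $S_0$, and their rates are at least $\mu$. Lemma 4.1 therefore gives $g\cdot y\le0$. Also $\mu\,a(V)\le|S_0|$, so $\|g\|_2\le\|g\|_1\le2n$.

Every round serves at least $\mu$ new clients per opened site, and a failed run opens at least $k$ sites. Hence
$$|S_0|+\mu\,(k-a(V))\le p-1.$$
Applying (4.4) just before the chosen round gives
$$p-|S_0\cap I|\le\mu\,(k-a(I)).$$
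The sum of these inequalities is $|S_0\cap W|+1\le\mu\,a(W)$. This says $g(W)\ge1$. ∎

**Theorem 4.1.** *For arbitrary requirements, we can find in deterministic polynomial time at most $k+\Lambda-1$ sites that serve at least $p$ clients within $3\,OPT$.*

*Proof.* Start with $y=0$. After each failed run, replace $y$ by the coordinatewise maximum of $y+g$ and $0$, and run again.

On a feasible instance, Lemma 4.2 shows that each update raises $y(W)$ by at least 1 and raises $\|y\|_2^2$ by at most $4n^2$. After $m$ failures,
$$m\le y(W)\le\sqrt n\,\|y\|_2\le2n^{3/2}\sqrt m .$$
So $m\le4n^3$, and we abandon $r$ if there are more failures. The entries of $y$ are polynomially bounded multiples of $1/\Lambda!$, so they have polynomial bit length. ∎

**Theorem 4.2.** *For arbitrary requirements and $0<\epsilon<1$, each of the following can be found deterministically in time $n^{O(1/\epsilon)}$:*

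1. *at most $(1+\epsilon)k$ sites that serve at least $p$ clients within $3\,OPT$;*
2. *at most $k$ sites that serve at least $(1-\epsilon)p$ clients within $3\,OPT$.*

*Proof.* Start with $X=\emptyset$ and a witness with $|J|=p$ and $|O|\le k$. If $J$ ever becomes empty, we are done. Otherwise let $s\in J$ have the largest residual requirement $L$, and put
$$H=\{v\in J: B(v)\cap B(s)\ne\emptyset\}.$$
To *commit* to $s$ means to open the first $L$ closed sites of $B(s)$ in a fixed order. This serves all of $H$. Treating these as picks by $s$, as in Lemma 4.2, deletes $L$ sites from $O$. So $|X|+|O|\le k$ and $|S|+|J|\ge p$ are preserved.

For the first claim, commit repeatedly while $L>\epsilon k$. Then keep the residual clients with $\rho_v\le\epsilon k$. This instance is feasible with budget $k-|X|$ and target $p-|S|$. Apply the algorithm of Theorem 4.1 to it at radius $r$.

For the second claim, commit repeatedly while $|H|>\epsilon p$. Then delete $H$ from $J$ and $L$ sites of $B(s)$ from $O$. The result is a witness, so the residual clients with $\rho_v\le L$ form a feasible instance with budget $k-|X|-L$ and target $\lceil(1-\epsilon)p\rceil-|S|$. The algorithm of Theorem 4.1 exceeds this budget by less than $L$.

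In both cases there are at most $1/\epsilon$ commitments. We enumerate their clients and the final value of $L$. ∎

## 5 Robust Clustering for Arbitrary Requirements

We now respect both $k$ and $p$, at radius $7r$. In this section $\rho_v$ and $S=S(X)$ are defined with $7r$ in place of $3r$. We discard all clients with $|B(v)|<\ell_v$, which preserves feasibility.

**5.1 Disks and slack.** For a client $s$, define its *disk* and its *expanded disk* by
$$A(s)=\{v\in V: d(s,v)\le2r,\ \ell_v\le\ell_s\},\qquad E(s)=\{v\in V: d(s,v)\le6r,\ \ell_v\le\ell_s\}.$$
Let $h(s)=\max_{v\in A(s)}\rho_v$. All of $B(s)$ is within $3r$ of each client of $A(s)$, and $|B(s)|\ge\ell_s$. Hence $B(s)$ has at least $h(s)$ closed sites, and opening $h(s)$ of them serves $A(s)$.

For a set $Y$ of clients, let $A(Y)=\bigcup_{s\in Y}A(s)$ and put
$$b(Y,X)=|X|+\sum_{s\in Y}h(s),\qquad w(Y,X)=|S(X)\cup A(Y)|,$$
where $h$ is evaluated at $X$. We can extend $X$ to at most $b(Y,X)$ sites that serve at least $w(Y,X)$ clients. So it suffices to find $X$ and $Y$ with $b(Y,X)\le k$ and $w(Y,X)\ge p$.

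Scan the clients served by a solution of radius $r$ in nonincreasing order of requirement. Keep a client if it is more than $2r$ from all those already kept. The kept clients form a set $T_0$ with disjoint sets $B(s)$. Therefore
$$\sum_{s\in T_0}\ell_s\le k,\qquad |A(T_0)|\ge p.$$
The case $|T_0|\le2$ is solved by enumeration. Otherwise we make the following choices.

- Let $s_1\in T_0$ maximize $|E(s)\setminus A(T_0)|$.
- Let $s_2\in T_0\setminus\{s_1\}$ maximize $|E(s)\setminus(A(T_0)\cup E(s_1))|$, and call this maximum $\sigma$. Put $T=T_0\setminus\{s_1,s_2\}$.
- Let $\kappa$ be the largest value of $\min\{\ell_s,\ell_{s'},\ell_u\}$, where $s,s'\in T$ are distinct and $u$ is any client within $4r$ of both. Let $s_3$ be a maximizing $u$. If there is no such triple, let $\kappa=0$ and let $s_3$ be arbitrary.

The algorithm tries all values of $s_1,s_2,s_3,\sigma,\kappa$. We analyze the correct ones.

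Let $X_0$ be the union of $\ell_{s_1}$ sites of $B(s_1)$, $\ell_{s_2}$ sites of $B(s_2)$, and $\kappa$ sites of $B(s_3)$. Then $X_0$ serves $E(s_1)\cup E(s_2)$, which includes at least $2\sigma$ clients outside $A(T_0)$.

If $\kappa>0$, let $s,s'$ be the pair that defines it. The sites of $B(s_3)$ are within $7r$ of every client of $A(s)\cup A(s')$. So $h(s)\le\ell_s-\kappa$ and $h(s')\le\ell_{s'}-\kappa$. In all cases we obtain
$$b(T,X_0)\le k-\kappa,\qquad w(T,X_0)\ge p+2\sigma.\tag{5.5}$$

**5.2 Isolated disks.** Define the *core* of a client $s$ by
$$K(s)=\{v\in A(s):\ell_v>\kappa\}\setminus(E(s_1)\cup E(s_2)).$$
Call $s$ *light* if $|K(s)|\le2\sigma$. Call $s$ *isolated* if it is not light and
$$|K(u)\setminus K(s)|\le\sigma\quad\text{for every client $u$ with } d(s,u)\le4r\text{ and }\ell_u\le\ell_s.$$
Let $G$ be the graph on the isolated clients that joins two of them when their distance is at most $4r$.

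**Lemma 5.1.** *The members of $T$ that are not light are isolated, and they form an independent set $H$ of $G$.*

*Proof.* Let $s\in T$ not be light. Suppose $d(s,u)\le4r$, $\ell_u\le\ell_s$ and $v\in K(u)\setminus K(s)$. Then $v\in E(s)$, and $v$ lies outside $A(s)\cup E(s_1)\cup E(s_2)$.

Suppose $v\in A(s')$ for some $s'\in T_0$. Then $s'\in T\setminus\{s\}$ and $d(s',u)\le4r$. Moreover $\min\{\ell_s,\ell_{s'},\ell_u\}\ge\ell_v>\kappa$, contrary to the definition of $\kappa$. Thus
$$K(u)\setminus K(s)\subseteq E(s)\setminus(A(T_0)\cup E(s_1)).$$
The right side has at most $\sigma$ elements, so $s$ is isolated.

A client that is not light has requirement greater than $\kappa$. If two such members $s,s'$ of $T$ were within $4r$, the choice $u=s$ would again contradict the definition of $\kappa$. ∎

The next proof shows that $G$ is the comparability graph of a forest, in the sense of Wolk [14].

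**Lemma 5.2.** *Given $X$ with $|X|\le k$, we can maximize $w(Y,X)$ in polynomial time over the independent sets $Y$ of $G$ with $b(Y,X)\le k$.*

*Proof.* Order the vertices by requirement, breaking ties arbitrarily. We claim that in every connected induced subgraph, the highest vertex $s$ is adjacent to all the others. It suffices to consider a path $s,u,u'$ in the subgraph and show that $s$ and $u'$ are adjacent.

If $u'$ is lower than $u$, then
$$|K(u')\setminus K(s)|\le|K(u')\setminus K(u)|+|K(u)\setminus K(s)|\le2\sigma<|K(u')|.$$
If $u'$ is higher than $u$, then each of $K(s)$ and $K(u')$ misses at most $\sigma$ of the more than $2\sigma$ clients in $K(u)$. In both cases $K(s)$ meets $K(u')$, so $d(s,u')\le4r$. This proves the claim.

The disks of an independent set are disjoint. Our task is thus to choose an independent set of total size at most $k-|X|$ and greatest total profit, where vertex $s$ has size $h(s)$ and profit $|A(s)\setminus S(X)|$.

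We solve this recursively for all integer budgets up to $k$. In a connected graph, either take the highest vertex alone or delete it. In a disconnected graph, combine the tables of the components by the knapsack recurrence. Only $O(n)$ subgraphs occur. ∎

**5.3 The algorithm.** Let $A(s,L)=\{v\in A(s):1\le\rho_v\le L\}$.

- Start with $X=X_0$ and record it.
- While some light client has $h(s)>0$, perform a step:
  - Among light clients $s$ and integers $1\le L\le h(s)$, maximize the *density* $\lambda=|A(s,L)|/L$.
  - Open $L$ closed sites of $B(s)$ one at a time, recording $X$ after each.
- Apply Lemma 5.2 to every recorded set of size at most $k$. Complete the pair $(Y,X)$ of largest $w(Y,X)$ to a solution.

**Lemma 5.3.** *Consider a step $(s,L)$ of density $\lambda$, a set $Y$ of clients, and $0\le\mu\le\lambda$. Let $Z=A(s,L)\setminus A(Y)$, evaluated before the step. The changes in $w(Y,X)$ and $b(Y,X)$ satisfy*
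$$\Delta w\ge|Z|\ge\mu\,\Delta b.$$

*Proof.* The step serves $Z$, which gives the first inequality.

Let $L'$ be the largest residual requirement in $A(s,L)\cap A(Y)$, or zero if this set is empty. If $L'>0$, some $u\in Y$ has $h(u)\ge L'$ and $d(s,u)\le4r$. The new sites are within $7r$ of every client of $A(u)$, so $h(u)$ falls by at least $L'$. In either case $\Delta b\le L-L'$.

The greedy choice gives $|A(s,L')|\le\lambda L'$. Since $Z\supseteq A(s,L)\setminus A(s,L')$, we get
$$|Z|\ge\lambda(L-L')\ge\mu(L-L')\ge\mu\,\Delta b.\qquad∎$$

**Theorem 5.1.** *In any metric, the robust fault-tolerant $k$-supplier problem with arbitrary requirements has a deterministic polynomial time 7-approximation algorithm.*

*Proof.* There are polynomially many guesses, and each step opens a site, so the running time is polynomial. By Lemmas 5.1 and 5.2, it suffices to find a recorded set $X$ with $b(H,X)\le k$ and $w(H,X)\ge p$.

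Let $X_j$ be the open set after step $j$. Suppose first that $b(H,X_j)\le k-\kappa$ for every $j$. The final set $X$ serves the disks of all light clients. Hence $w(H,X)=w(T,X)\ge w(T,X_0)\ge p$, and we are done.

Otherwise let $m$ be the first index with $b(H,X_m)>k-\kappa$. By (5.5), $m\ge1$. Let $\mu$ be the least density among the first $m$ steps, attained at step $i$. Define
$$P(Y,X)=w(Y,X)+\mu\bigl(k-\kappa-b(Y,X)\bigr).$$
By Lemma 5.3, for fixed $Y$ this quantity does not decrease during the first $m$ steps.

Just before step $i$, the disk of each light client $s$ has at most $\mu\,h(s)$ unserved clients. So removing the light clients from $T$ at that moment does not decrease $P$. Together with (5.5), this gives
$$p+2\sigma\le P(T,X_0)\le P(T,X_{i-1})\le P(H,X_{i-1})\le P(H,X_{m-1}).$$

Let step $m$ be $(s,L)$, and put $Z=A(s,L)\setminus A(H)$, evaluated at $X_{m-1}$. This step raises $b(H,\cdot)$ by more than $k-\kappa-b(H,X_{m-1})$. Lemma 5.3 therefore gives
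$$w(H,X_{m-1})+|Z|\ge P(H,X_{m-1})\ge p+2\sigma .$$

Let $X$ be $X_{m-1}$ together with the first $\min\{\kappa,L\}$ sites of step $m$. This set was recorded, and
$$b(H,X)\le b(H,X_{m-1})+\kappa\le k.$$
A client of $Z$ that $X$ does not serve has requirement greater than $\kappa$. It also lies outside $E(s_1)\cup E(s_2)$, because $X_0$ serves that set. So it belongs to $K(s)$. Since $s$ is light, there are at most $2\sigma$ such clients. Hence
$$w(H,X)\ge w(H,X_{m-1})+|Z|-2\sigma\ge p.\qquad∎$$

**Remark:** Assuming P ≠ NP, the best polynomial time factor with no violation is exactly 3 for every fixed $\Lambda$. For unbounded $\Lambda$ it lies between 3 and 7, and we leave its value open.
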